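# A SIGN ARGUMENT FOR THE STABILITY AND UNIFORM PARTICLE APPROXIMATION OF FEYNMAN–KAC FLOWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short, self-contained proofs are given of the two main theorems of Del Moral and Guionnet (2001). The first says that a Feynman–Kac flow forgets its initial condition under two-sided mixing conditions on the mutation kernels. The second says that the genetic particle approximation converges uniformly in time if the fitness functions are uniformly bounded above and away from zero and the flow forgets its initial condition uniformly. The rate is polynomial when the forgetting is exponential.

Both proofs centre the test function at an extreme value of the flow, after which normalising constants can be replaced by crude bounds. The hypotheses and exponents are those of the original theorems, and the constant in the particle estimate is smaller.

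*Keywords:* Feynman–Kac flows; Nonlinear filtering; Asymptotic stability; Interacting particle systems; Genetic algorithms

*AMS classification:* 60G35; 65C35; 93E11

## 1. Introduction

This paper concerns the long time behavior of the recursion

$$
\pi_n=\phi_n(\pi_{n-1}),\qquad \phi_n(\mu)f=\frac{\mu(g_n\,K_nf)}{\mu(g_n)},\qquad n\geqslant 1, \tag{1}
$$

on the set $\mathcal P(E)$ of probability measures on an arbitrary measurable space $(E,\mathcal E)$. The mutation kernels $K_n$ are Markov kernels. Each fitness function $g_n$ is measurable, bounded and strictly positive, as it must be for $\phi_n$ to be defined on all of $\mathcal P(E)$. In filtering, $g_n$ is a likelihood and $\pi_n$ is the conditional law of the signal. In genetics, (1) describes an infinite population under selection and mutation.

The associated $N$-particle system starts from independent variables $\xi_0^1,\dots,\xi_0^N$ with law $\pi_0$. Given the past, the particles $\xi_n^1,\dots,\xi_n^N$ are independent with common law $\phi_n(\pi_{n-1}^N)$, where

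$$
\pi_n^N=\frac1N\sum_{i=1}^N\delta_{\xi_n^i}.
$$

Del Moral and Guionnet [6] gave conditions under which (1) is stable, and showed that stability makes $\pi_n^N$ converge to $\pi_n$ uniformly in $n$. We first recall how such results have been proved.

For stability, [6] factors the semigroup of (1) through a triangular array of auxiliary Markov kernels and applies Dobrushin's theory [9]. The same construction underlies later treatments [2,4,7]. Another route [1] uses the contraction theorem of Birkhoff [3] and Hopf [11], of which elementary proofs are given in [10,12].

For the particles, [6] expands the error as a telescoping sum of differences of nonlinear flows, and estimates each difference of quotients. The shortest finite-horizon argument known to us iterates a Lipschitz estimate for Bayes' formula in a norm on random measures; see [13, Section 1.1] and [14, Section 9.2.3]. The rate $N^{-1/2}$, which we do not pursue, is available under mixing conditions [4,8]. For time-homogeneous models it is also available under Lyapunov and ground state conditions [5].

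Write $\phi_{p,n}=\phi_n\circ\cdots\circ\phi_{p+1}$, with $\phi_{n,n}=Id$. In outline, the two theorems are as follows.

**Theorem 1.1.** *If $\varepsilon_n\lambda_n\leqslant K_n(x,\cdot)\leqslant\varepsilon_n^{-1}\lambda_n$ for all $x$ and $n$, with $\lambda_n\in\mathcal P(E)$ and $\varepsilon_n\in(0,1]$, then*

$$
\sup_{\mu,\nu}\|\phi_{p,n}(\mu)-\phi_{p,n}(\nu)\|_{tv}\leqslant\prod_{q=p+1}^n(1-\varepsilon_q^2).
$$

*The left side also decays exponentially in $n-p$ if $K_n=K$ has a positive Dobrushin coefficient, some iterate of $K$ satisfies such two-sided bounds, and $a^{-1}\leqslant g_n\leqslant a$ for a constant $a$.*

**Theorem 1.2.** *Let $a^{-1}\leqslant g_n\leqslant a$ for all $n$. Suppose that, for each bounded measurable $f$, the difference $\phi_{p,p+T}(\mu)f-\phi_{p,p+T}(\nu)f$ tends to $0$ as $T\to\infty$, uniformly in $p,\mu,\nu$. Then*

$$
\lim_{N\to\infty}\sup_{n\geqslant0}\mathbb E|\pi_n^Nf-\pi_nf|=0.
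$$

*If the difference is at most $e^{-\gamma T}$ for all $\|f\|\leqslant 1$ and all $T\geqslant T_0$, with $\gamma>0$, then for such $f$ and large $N$ the supremum is at most $5N^{-\alpha/2}$, where $\alpha=\gamma/(\gamma+1+2\log a)$.*

The precise statements are Theorems 2.2 and 3.1 below. They correspond to Theorems 2.4 and 3.1 of [6].

The proofs share one idea. We do not compare two quotients with each other. We compare one quotient with the largest value that it can take. The numerator then has a sign, and a one-sided bound on the denominator is enough.

### 1.1. Notations and terminology

Test functions are bounded and measurable, $\|f\|$ is the supremum norm, and $x^+=\max(x,0)$. Kernels act on functions to their right and on measures to their left. We set

$$
\|\mu-\nu\|_{tv}=\sup_{A\in\mathcal E}|\mu(A)-\nu(A)|,\qquad
\alpha(K)=1-\sup_{x,y\in E}\|K(x,\cdot)-K(y,\cdot)\|_{tv}.
$$

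The number $\alpha(K)$ is Dobrushin's coefficient, of which only the definition is used.

Section 2.1 records the sign property and Section 2.2 proves stability. Section 3.1 proves the uniform convergence theorem, using only Section 2.1. Section 3.2 compares the proofs with earlier ones. No result from the references is needed.

## 2. Asymptotic stability

### 2.1. The sign property

Put $Q_nf=g_nK_nf$ and $Q_{p,n}=Q_{p+1}\cdots Q_n$, with $Q_{n,n}=Id$. The intermediate normalising constants in (1) cancel, so

$$
\phi_{p,n}(\mu)f=\frac{\mu Q_{p,n}f}{\mu Q_{p,n}1}. \tag{2}
$$

Define the extreme values and their gap by

$$
\overline f_{p,n}=\sup_{\mu\in\mathcal P(E)}\phi_{p,n}(\mu)f,\qquad
\underline f_{p,n}=\inf_{\mu\in\mathcal P(E)}\phi_{p,n}(\mu)f,\qquad
\Delta_{p,n}(f)=\overline f_{p,n}-\underline f_{p,n}.
$$

Taking $\mu=\delta_x$ in (2) and clearing the denominator gives

$$
Q_{p,n}(\overline f_{p,n}-f)\geqslant0,\qquad Q_{p,n}(f-\underline f_{p,n})\geqslant0\qquad\text{everywhere on }E. \tag{3}
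$$

Stability in total variation is measured by

$$
D_{p,n}=\sup_{\mu,\nu}\|\phi_{p,n}(\mu)-\phi_{p,n}(\nu)\|_{tv}=\sup_{A\in\mathcal E}\Delta_{p,n}(1_A)\leqslant1 .
$$

### 2.2. Mixing conditions on a measurable state space

**Lemma 2.1.** *Let $1\leqslant q\leqslant n$, $h=Q_{q,n}1$ and $t\in[0,1]$. Suppose that for any $\mu,\nu$ in the range of $\phi_q$ there is a nonnegative measure $\omega$ with*

$$
\omega\leqslant\mu,\qquad\omega\leqslant\nu,\qquad\omega h\geqslant t\max(\mu h,\nu h).
$$

*Then $D_{q-1,n}\leqslant(1-t)D_{q,n}$.*

*Proof.* Omit the indices $q,n$ and put $M=\max(\mu h,\nu h)$. By (2) and (3),

$$
\overline f-\phi(\mu)f\geqslant\frac{\omega Q(\overline f-f)}{M},\qquad
\phi(\nu)f-\underline f\geqslant\frac{\omega Q(f-\underline f)}{M}.
$$

The right sides add up to $\Delta(f)\,\omega h/M\geqslant t\Delta(f)$. Hence $\phi(\mu)f-\phi(\nu)f\leqslant(1-t)\Delta(f)$. Take the supremum over $\mu,\nu$ and over indicator functions $f$, and use $\phi_{q-1,n}=\phi_{q,n}\circ\phi_q$. □

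The two conditions of [6] can be written as follows.

**(B)** *For each $n\geqslant1$ there are $\lambda_n\in\mathcal P(E)$ and $\varepsilon_n\in(0,1]$ such that $\varepsilon_n\lambda_n\leqslant K_n(x,\cdot)\leqslant\varepsilon_n^{-1}\lambda_n$ for all $x$.*

**(C)** *For all $n$, $K_n=K$ and $a^{-1}\leqslant g_n\leqslant a$, where $1\leqslant a<\infty$. There are $m\geqslant1$, $\varepsilon>0$ and $\lambda\in\mathcal P(E)$ such that $\varepsilon\lambda\leqslant K^m(x,\cdot)\leqslant\varepsilon^{-1}\lambda$ for all $x$.*

**Theorem 2.2.**

- *Under* (B), *for $0\leqslant p\leqslant n$,*
$$
D_{p,n}\leqslant\prod_{q=p+1}^n(1-\varepsilon_q^2). \tag{4}
$$
*In particular:*
  - *if $\sum_q\varepsilon_q^2=\infty$, then $D_{0,n}\to0$;*
  - *if $n^{-1}\sum_{q\leqslant n}\varepsilon_q^2\to\varepsilon^2$, then $\limsup_n n^{-1}\log D_{0,n}\leqslant-\varepsilon^2$;*
  - *if $\inf_q\varepsilon_q=\varepsilon$, then $D_{p,n}\leqslant e^{-\varepsilon^2(n-p)}$, strictly for $p<n$.*

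- *Under* (C), *for $p\geqslant 0$ and $n\geqslant p+m$,*
$$
D_{p,n}\leqslant\big(1-\alpha(K)\,\varepsilon^2a^{-2m}\big)^{n-p-m}. \tag{5}
$$
*In particular, $n^{-1}\log D_{0,n}\leqslant-(1-m/n)\,\alpha(K)\,(\varepsilon/a^m)^2$ for $n\geqslant m$.*

*Proof.* Every measure in the range of $\phi_q$ is a mixture of the measures $K_q(x,\cdot)$.

Under (B), such a mixture lies between $\varepsilon_q\lambda_q$ and $\varepsilon_q^{-1}\lambda_q$. The lemma applies with $\omega=\varepsilon_q\lambda_q$ and $t=\varepsilon_q^2$, which gives (4).

Under (C), take $\omega=\mu\wedge\nu$, whose mass is $1-\|\mu-\nu\|_{tv}$. This is at least $\alpha(K)$, because $\mu(A)-\nu(A)$ is an average of differences $K(x,A)-K(y,A)$. So the lemma applies with $t=\alpha(K)\inf h/\sup h$. For $q\leqslant n-m$, write $h=Q_{q,q+m}h'$ with $h'=Q_{q+m,n}1$. Then

$$
\varepsilon a^{-m}\lambda(h')\leqslant a^{-m}K^mh'\leqslant h\leqslant a^mK^mh'\leqslant\varepsilon^{-1}a^m\lambda(h'),
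$$

so $t\geqslant\alpha(K)\varepsilon^2a^{-2m}$. Using this for $q=p+1,\dots,n-m$ gives (5).

The remaining assertions follow from $1-x\leqslant e^{-x}$, which is strict for $x>0$. □

*Remark 2.3.* The strict inequality is printed in [6] for $p=n$ too. There both sides equal $1$ unless $\mathcal E$ is trivial, so that case has to be read with $\leqslant$.

*Remark 2.4.* The choice $t=\alpha(K_q)\inf h/\sup h$ is admissible without (B) or (C). If $l=\sum_n\|\log g_n\|<\infty$, then $e^{-l}\leqslant h\leqslant e^{l}$, and so $D_{p,n}\leqslant\prod_{q=p+1}^n(1-e^{-2l}\alpha(K_q))$. This is the estimate obtained in the proof of [6, Theorem 2.6].

## 3. Uniform convergence of the particle system

### 3.1. The uniform convergence theorem

Let

$$
\Delta_T^*(f)=\sup_{p\geqslant0}\Delta_{p,p+T}(f)=\sup_{p\geqslant0}\,\sup_{\mu,\nu}\big|\phi_{p,p+T}(\mu)f-\phi_{p,p+T}(\nu)f\big|.
$$

**Theorem 3.1.** *Suppose that $a^{-1}\leqslant g_n\leqslant a$ for all $n$, where $1\leqslant a<\infty$. For every bounded measurable $f$ and all integers $N,T\geqslant1$,*

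$$
\sup_{n\geqslant0}\mathbb E|\pi_n^Nf-\pi_nf|\leqslant\Delta_T^*(f)+\frac{4\|f\|}{\sqrt N}\sum_{j=0}^{T-1}a^{2j}. \tag{6}
$$

*Consequently:*

- *If $\Delta_T^*(f)\to0$ as $T\to\infty$, then the left side of* (6) *tends to $0$ as $N\to\infty$.*

- *Suppose that $\Delta_T^*(f)\leqslant e^{-\gamma T}$ for all $\|f\|\leqslant1$ and $T\geqslant T_0$, where $\gamma>0$. Put $\gamma'=1+2\log a$ and $\alpha=\gamma/(\gamma+\gamma')$. Then, for $\|f\|\leqslant1$,*
$$
\sup_{n\geqslant0}\mathbb E|\pi_n^Nf-\pi_nf|\leqslant\frac5{N^{\alpha/2}}
\qquad\text{whenever}\quad
T(N):=\Big\lfloor\frac{\log N}{2(\gamma+\gamma')}\Big\rfloor+1\geqslant T_0. \tag{7}
$$

In [6] the constant in (7) is $5e^{2\gamma'}$.

*Proof.* Multiplying each $g_n$ by $a$ changes neither the flow nor the particles, so assume $1\leqslant g_n\leqslant a^2$. To treat time $0$ like the other times, set $Q_0(x,\cdot)=\pi_0$ and $\pi_{-1}=\pi_{-1}^N=\pi_0$. Then $\phi_0$ is the constant map $\pi_0$, formulas (2) and (3) hold for $p=-1$, and $\Delta_{-1,n}(f)=0$.

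Let $k\geqslant0$ and let $u$ be a test function. Given the past, $\pi_k^Nu$ has variance at most $\|u\|^2/N$ and mean $\pi_{k-1}^NQ_ku/\pi_{k-1}^NQ_k1$. The denominator is at least $1$, so deleting it can only increase the positive part. Therefore

$$
\mathbb E(\pi_k^Nu)^+\leqslant\mathbb E(\pi_{k-1}^NQ_ku)^++\frac{\|u\|}{\sqrt N}. \tag{8}
$$

Fix $n$ and put $p=\max(n-T,-1)$. Apply (8) to $Q_{k,n}u$ for $k=n,\dots,p+1$. Since $\|Q_{k,n}u\|\leqslant a^{2(n-k)}\|u\|$,

$$
\mathbb E(\pi_n^Nu)^+\leqslant\mathbb E(\pi_p^NQ_{p,n}u)^++\frac{\|u\|}{\sqrt N}\sum_{j=0}^{T-1}a^{2j}. \tag{9}
$$

Take $u_1=f-\overline f_{p,n}$ and $u_2=\underline f_{p,n}-f$, both of norm at most $2\|f\|$. For these functions the first term on the right of (9) vanishes, by (3). Moreover $\pi_nf=\phi_{p,n}(\pi_p)f$ lies in $[\underline f_{p,n},\overline f_{p,n}]$, an interval of length at most $\Delta_T^*(f)$. Hence

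$$
|\pi_n^Nf-\pi_nf|\leqslant\Delta_T^*(f)+(\pi_n^Nu_1)^++(\pi_n^Nu_2)^+,
$$

and taking expectations proves (6).

For the first consequence, let $N\to\infty$ and then $T\to\infty$.

For the second, put $s=\log N/(2(\gamma+\gamma'))$ and $T=T(N)$, so that $T-1\leqslant s<T$. The sum in (6) is at most $Ta^{2(T-1)}\leqslant e^{\gamma'(T-1)}$. The right side of (6) is therefore at most

$$
e^{-\gamma s}+\frac{4e^{\gamma's}}{\sqrt N}=\frac{5}{N^{\alpha/2}}. \qquad □
$$

The two theorems combine to give the conclusion announced in [6, Theorem 1.2].

**Corollary 3.2.** *Suppose that $a^{-1}\leqslant g_n\leqslant a$ for all $n$. Assume either* (B) *with $\inf_n\varepsilon_n>0$, or* (C) *with $\alpha(K)>0$. Then there are $c<\infty$ and $\alpha>0$ such that, for all $N\geqslant1$ and all bounded measurable $f$,*

$$
\sup_{n\geqslant0}\mathbb E|\pi_n^Nf-\pi_nf|\leqslant c\,\|f\|\,N^{-\alpha/2}.
$$

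*Proof.* By Theorem 2.2 there are $C<\infty$ and $\gamma>0$ with $D_{p,p+T}\leqslant Ce^{-\gamma T}$ for all $p$ and $T$. Thus $\Delta_T^*(f)\leqslant2C\|f\|e^{-\gamma T}$. Taking $T=T(N)$ in (6), as above, gives the claim with $c=2C+4$. □

### 3.2. Comparison with earlier proofs

*Stability.* Several ingredients of Lemma 2.1 are classical.

- Following the largest and smallest values of an iterate goes back to Markov, and is used for finite state spaces in [6, Section 2.2].
- Doing so for a ratio such as $Qf/Q1$ is Hopf's point of view [11].
- Extracting a common minorant is the idea of Doeblin and Dobrushin.

The simplification consists in applying the minorant directly to the two nonnegative functions in (3). No auxiliary Markov kernels are constructed, so there is no backward recursion or factorisation to verify, and no contraction theorem to quote. Under (B), the Birkhoff–Hopf theorem gives the better factor $(1-\varepsilon_q^2)/(1+\varepsilon_q^2)$. Lemma 2.1 avoids that theorem's optimisation step and also covers (C), where the measures $K(x,\cdot)$ need not be mutually comparable.

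*Particles.* The use of a window of length $T$ and the choice of $T(N)$ come from [6]. Centring a test function in order to work with the linear operators $Q_{p,n}$ is also standard [4], the usual centre being $\pi_nf$. What we have not found in the literature is the one-sided inequality (8), combined with centring at the extreme values.

This combination replaces the error decomposition of the earlier arguments. The proof in [6] compares the flows restarted from each of the random measures $\pi_k^N$ in the window. A proof built on the recursion of [13,14] restarts the flow once, from $\pi_{n-T}^N$. It then propagates the distance between two random measures through an identity for the difference of two quotients, losing a factor $2a^2$ at each step.

Here no flow is restarted and no difference of quotients is estimated. One scalar inequality is iterated, with a factor $a^2$ per step. The state of the particles at the start of the window drops out because, whatever that state is, it integrates a nonpositive function.
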